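\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bt}{\tilde\beta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\iu}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Queueing networks with a single shared server:\\ Where light traffic ends and heavy traffic begins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One server attends the queues of an open network cyclically, under gated service. Arrivals are Poisson and routing is Markovian. We show that, when customers can return to a queue, the tail of the end-to-end sojourn time $T$ separates light from heavy traffic at an explicit critical load $\rho_c$. This load is positive exactly when switching takes time. Under a Cram\'er condition on the service and switch-over times, and a non-degeneracy condition that holds for all irreducible routings, we find $\Prob(T>t)$ up to constant factors at every stable load. Its order is $e^{-\eta t}$ below $\rho_c$, $t^{-(1+\alpha)/2}e^{-\eta t}$ at $\rho_c$, and $t^{-5/6}e^{-\eta t-\chi t^{1/3}}$ above $\rho_c$. Below $\rho_c$ the rate $\eta$ equals its first-order light-traffic expansion. From $\rho_c$ onwards it is the decay rate of a busy period, and $\alpha$ and $\chi$ are given by the heavy-traffic constants of a tilted network.
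\end{abstract}

\section{Introduction}

This paper concerns a gated polling system in which a served customer may join another queue instead of leaving. The model is due to Sidi et al.\ \cite{sidi}. Boon, Van der Mei and Winands \cite{bmw11} give the light-traffic (LT) and heavy-traffic (HT) limits of its mean waiting times, and join them by a smooth interpolation. We ask whether the passage from one regime to the other is always gradual. Is there a load at which light traffic ends and heavy traffic begins? For the customers who stay longest in the network there is such a load, provided that the routing contains a loop, as it does in any system with rework or retransmission.

Later work on the model gives transforms of the waiting times at the individual queues \cite{bmw13}, and conjectured HT limits for the time needed to traverse a fixed path \cite{bmw17}. Long sojourns involve paths of unbounded length, so these results do not describe them. With one queue and no switch-over time the model is the feedback queue of Tak\'acs \cite{takacs}, whose sojourn-time tail was found by Foss and Miyazawa \cite{foss} for heavy-tailed service times.

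The closest light-tailed results concern other disciplines. Pollaczek \cite{pollaczek} and Flatto \cite{flatto} found a tail of the form $t^{-5/6}e^{-\eta t-\chi t^{1/3}}$ in the $M/M/1$ queue with random order of service, and Borst et al.\ \cite{borst} carried it over to processor sharing. For processor sharing with more general service times, Mandjes and Zwart \cite{mandjes} give conditions under which the decay rate is that of the busy period, and Zhen and Knessl \cite{zhen} derive asymptotic expansions. A cube-root term also occurs for plane trees with an exponential penalty on the height \cite{durhuus,addario}. None of these models has switch-over times, which are what creates the critical load.

We make two contributions. The first is to identify the critical load and the decay rate on either side of it. The second is to determine the order of the tail below, at and above that load, together with the number of cycles that a long sojourn takes. The results hold for any number of queues and for general light-tailed distributions, under conditions (A1) and (A2) below. We do not determine the constant factors. As far as we know, the order of the tail is new even for Tak\'acs's queue.

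The proof starts from the branching structure of the model \cite{sidi,resing}, which leads to the iteration of a map near a degenerate fixed point. Such iterations occur in the study of tree heights \cite{fo82} and of parabolic implosion \cite{lavaurs,bsu}, from which we take the idea of an approximate Fatou coordinate. The inversion step is a continuous version of singularity analysis \cite{fo90}. We prove the versions that we need.

Section \ref{sec:model} contains the model and the main result, and Section \ref{sec:branch} the branching formulas. Sections \ref{sec:ht} and \ref{sec:lt} treat the HT and LT phases. Section \ref{sec:ex} gives a numerical example.

\section{Model description and main result}\label{sec:model}

We follow the notation of \cite{bmw11}. There are $N\ge1$ queues $Q_1,\dots,Q_N$. Queue $Q_i$ has external Poisson arrivals at rate $\lambda_i\geq0$ and service times $B_i$ with mean $b_i>0$. A customer served there moves to $Q_j$ with probability $p_{i,j}$ and departs with probability $p_{i,0}$. The matrix $P=(p_{i,j})_{i,j\ge1}$ has spectral radius less than one. The total arrival rates solve $\gamma_i=\lambda_i+\sum_j\gamma_jp_{j,i}$ and are assumed positive. We put $\rho_i=\gamma_ib_i$ and assume $\rho=\sum_i\rho_i<1$. The load is varied by scaling the $\lambda_i$, and a hat denotes the value at $\rho=1$.

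In a \emph{cycle} the server visits $Q_1,\dots,Q_N$ in turn, and we rotate the labels so that $\lambda_1>0$. A visit serves exactly the customers present when it starts, in any order that does not use their service times or future routes. The visit to $Q_i$ is followed by a switch-over time $R_i$. We write $R=\sum_iR_i$ and $r=\E[R]$. If $r=0$ and the network is empty, the next cycle starts at the next arrival. All arrival processes, service times, switch-over times and routing decisions are independent.

We tag a customer who enters the network in steady state. Let $T$ be the time until this customer departs, and $K$ the number of cycles at whose start the customer is present.

Let $\beta_i(s)=\E[e^{sB_i}]$. Let $\bt_i(s)$ be the moment generating function of the total future service time of a customer in $Q_i$, and $\tilde b_i$ its mean. Then $\bt_i=\beta_i\,(p_{i,0}+\sum_jp_{i,j}\bt_j)$. Define
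\[
\psi(s)=\sum_i\lambda_i(\bt_i(s)-1)=\rho\,\hat\psi(s),\qquad \varphi(s)=s-\psi(s).
\]
Split $P=P^++P^-$, where $P^+$ is the strictly upper triangular part. A move under $P^+$ leads to another service in the same cycle, and a move under $P^-$ does not. For a vector $y$ put $\mathsf B=\operatorname{diag}(\beta_i(y_i))$ and
\[
\Theta(y)=\prod_{l}\E[e^{y_lR_l}]\;(I-\mathsf BP^+)^{-1}\mathsf BP^- .
\]
For real $y$, let $\theta(y)$ be the spectral radius of $\Theta(y)$. A scalar argument $s$ stands for $s\one$, where $\one$ is the vector of ones. Thus $\Theta(s)_{ij}$ is the transform of a cycle in which a customer, alone in the network, passes from $Q_i$ to $Q_j$.

\begin{itemize}
\item[(A1)] There is an $s_0>0$ with $\theta(s_0)=1$, and all $B_i$ and $R_i$ have finite moment generating functions in a neighbourhood of $s_0$.
\end{itemize}
This forces the routing graph to contain a loop. Given a loop, it holds for bounded $B_i$ and $R_i$, and for phase-type distributions if $P$ is irreducible. The number $s_0$ does not depend on the load.

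Summing over the cycles of a customer's route shows that, for $0\le s\le s_0$, $\psi(s)$ is finite if and only if $\theta(s)<\E[e^{sR}]$. So $\psi$ is finite around $s_0$ if $r>0$, and it diverges at $s_0$ if $r=0$. Since $\hat\psi'(0)=1$, we can define the \emph{critical load}
\[
\rho_c=1/\hat\psi'(s_0)\in(0,1)\quad\text{if }r>0,\qquad \rho_c=0\quad\text{if }r=0.
\]
Let $s_*$ maximise the strictly concave function $\varphi$ on $[0,s_0]$, and put $\eta=\varphi(s_*)>0$. If $\rho\le\rho_c$ then $s_*=s_0$. If $\rho\ge\rho_c$ then $\psi'(s_*)=1$.

\begin{itemize}
\item[(A2)] $\theta(s_*)$ is an algebraically simple eigenvalue of $\Theta(s_*)$.
\end{itemize}
Equivalently, just one irreducible diagonal block $\Theta_\J$, indexed by a set $\J$ of queues, attains the spectral radius. This is automatic if all loops lie in one strongly connected component of the routing graph. Otherwise it only excludes ties between components.

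The network \emph{tilted by $s$} has arrival rates $\lambda_i\bt_i(s)$, service-time transforms $\beta_i(s+\cdot)/\beta_i(s)$ and routing probabilities $\beta_i(s)p_{i,j}\bt_j(s)/\bt_i(s)$, where $\bt_0=1$. Its load is $\psi'(s)$. For $\rho\ge\rho_c$ the network tilted by $s_*$ therefore has load one. We mark its parameters by a star and set
\begin{gather*}
u_i=\lambda_i^*\sum_{j\ge i}\rho_j^*+\sum_{j\ge i}\gamma_j^*p^*_{j,i},\qquad
\delta=u^\top\tilde b^*,\qquad \sigma^2=\psi''(s_*),\\
\kappa=-\log\theta(s_*),\qquad
\alpha=\frac{2\delta}{\sigma^2}\,\frac{\theta'(s_*)}{\theta(s_*)}>0,\qquad
\chi=\frac32\Big(\frac{2\pi\delta\kappa}{\sigma}\Big)^{2/3}.
\end{gather*}
Here $u$, $\delta$ and $\alpha$ are the constants of the gamma limit in \cite[Theorem 1]{bmw11}, taken for the tilted network and with $\theta'/\theta$ in the place of $r$. We write $f\asymp g$ if $f/g$ stays between two positive constants.

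\begin{theorem}\label{thm}
Assume (A1) and (A2), fix $\rho\in(0,1)$, and let $t\to\infty$.
\begin{enumerate}
\item[(i)] If $\rho<\rho_c$, then $\eta=s_0-\rho\,\hat\psi(s_0)$ and
\[\Prob(T>t)\asymp e^{-\eta t}.\]
Given $T>t$, $K/t\to\varphi'(s_0)/\theta'(s_0)$ in probability.
\item[(ii)] If $\rho=\rho_c$, then
\[\Prob(T>t)\asymp t^{-(1+\alpha)/2}e^{-\eta t}.\]
Given $T>t$, $K/t^{1/2}$ is tight in $(0,\infty)$.
\item[(iii)] If $\rho>\rho_c$, then $\chi>0$ and
\[\Prob(T>t)\asymp t^{-5/6}e^{-\eta t-\chi t^{1/3}}.\]
Given $T>t$, $K/t^{1/3}\to2\chi/(3\kappa)$ in probability.
\end{enumerate}
\end{theorem}

Below $\rho_c$, a long sojourn consists of many cycles of bounded average length. Above $\rho_c$, it consists of far fewer cycles, whose average length is of order $t^{2/3}$.

\begin{remark}[Insensitivity]
For $\rho\ge\rho_c$ the rate $\eta=\max\varphi$ is the decay rate of the $M/G/1$ busy period with the total service times. It depends neither on the switch-over times nor on the visit order. The critical load depends on both. For instance, let customers pass through $N\geq2$ stages, with deterministic service times summing to $b$, and start again with probability $p$. Let $R=r$ be deterministic. Then $s_0=\log(1/p)/(b+r)$ if the server follows the flow, and $s_0=\log(1/p)/(b+(N-1)r)$ if it moves against it.
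\end{remark}

\begin{remark}[The feedback queue]
For $N=1$, $r=0$ and $p_{1,1}=p$, case (iii) applies at all loads, with $\kappa=-\log p^*$, $\delta=1/(1-p^*)$ and $p^*=p\beta_1(s_*)$. Take exponential service times of mean $1-p$ and let $p\uparrow1$. Then $\eta=(1-\sqrt\rho)^2$ and $\chi\to3(\pi/2)^{2/3}\rho^{1/6}$, which are the constants of Pollaczek and Flatto.
\end{remark}

\section{Branching structure}\label{sec:branch}

Below, $c$ and $C$ are positive constants that may depend on the network. Let $A(t)$ be the total service requirement of the untagged customers who enter during $(0,t]$, so that
\begin{equation}\label{eq:A}
\E[e^{s(A(t)-t)}]=e^{-\varphi(s)t}.
\end{equation}
Let $U$ be the total remaining work of the customers present, plus the switch-over time still to be spent in the current cycle.

\begin{lemma}\label{lem:U}
If $s>0$, $\varphi(s)>0$ and $\E[e^{sR}]<\infty$, then $\E[e^{sU}]<\infty$ in steady state.
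\end{lemma}

\begin{proof}
For $r=0$ this is the Pollaczek--Khinchine formula. For $r>0$, consider a cycle $[0,\tau]$ that starts with queue lengths $X$ and ends with $X'$. During the cycle $U(t)=U(0)+A(t)-t$, and $e^{sU(t)+\varphi(s)t}$ is a positive martingale. Also $\tau\ge S$, where $S$ is the sum of the next service times of the customers in $X$. Put $H(X)=\prod_i\bt_i(s)^{X_i}$. Optional stopping gives
\[
\E[H(X')\mid X]\le\E[e^{sU(0)-\varphi(s)S}\mid X]
=\E[e^{sR}]\,H(X)\prod_i\Big(\frac{\beta_i(s-\varphi(s))}{\beta_i(s)}\Big)^{X_i}\le\tfrac12H(X)+C.
\]
Hence $\E[H(X)]$ and $\E[e^{sU(0)}]$ are finite for a stationary cycle. By \eqref{eq:A}, $\E\int_0^\tau e^{sU(t)}dt\le\E[e^{sU(0)}]/\varphi(s)$. Dividing by $\E[\tau]$ gives the claim.
\end{proof}

The \emph{family} of a customer consists of that customer and, recursively, everyone who enters during a service of a family member. Distinct families are independent when time is counted in cycles. Given a vector $f$ and a number $z$, carry out for $i=N,N-1,\dots,1$ the steps
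\begin{equation}\label{eq:rec}
y_i=\eta+z+\sum_j\lambda_j(f_j-1),\qquad
f_i\leftarrow\beta_i(y_i)\Big(p_{i,0}+\sum_jp_{i,j}f_j\Big),
\end{equation}
always using the current $f$. Call the final vector $F(f,z)$, and the vector of exponents $Y(f,z)$.

To interpret this, give weight $e^{(\eta+z)t}$ to a period of length $t$, and weight $f_j$ to each customer left in $Q_j$ at the end of the cycle. Backward induction shows two things. A period of length $t$ in the visit to $Q_i$ or in $R_i$ has mean weight $e^{y_it}$, the families that it generates included. And the family of a customer who starts the cycle in $Q_i$ has mean weight $F_i(f,z)$. For several cycles we iterate:
\[
f^{(0)}=\one,\qquad f^{(k)}=F(f^{(k-1)},z),\qquad y^{(k)}=Y(f^{(k-1)},z).
\]

Let $F^s(g,z')$ be the same map for the network tilted by $s$, with $z'$ in the place of $\eta+z$. Substitution in \eqref{eq:rec} gives, with componentwise products,
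\begin{equation}\label{eq:tilt}
F\big(\bt(s)g,\ \varphi(s)-\eta+z'\big)=\bt(s)F^s(g,z'),
\end{equation}
and the exponents on the left exceed those on the right by $s$. In particular,
\begin{equation}\label{eq:fix}
F(\bt(s),\varphi(s)-\eta)=\bt(s),\qquad Y(\bt(s),\varphi(s)-\eta)=s\one.
\end{equation}

Let the tagged customer arrive at time $0$. Let $\tau_0$ be the end of the cycle in progress, with $\tau_0=0$ if the server is idle. Let $\tau_n$ be the end of the $n$th cycle after that. We use three families of measures.
\begin{itemize}
\item $\mu_n^+(dt)=\Prob(K\ge n,\ \tau_n\in dt)$.
\item For $j\in\J$, start a cycle with the tagged customer alone in $Q_j$. Let $\mu_n^j(dt)$ be the probability that $n$ cycles take a time in $dt$ and leave this customer in $\J$. Put $\mu_n^-=\sum_j\ell_j\mu_n^j$, where $\ell$ is a positive left Perron vector of $\Theta_\J(s_*)$.
\item $\nu_n$ is the law of the service time received in $n$ cycles by the family of a customer who starts in $Q_1$.
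\end{itemize}
By the \emph{transform} of a measure $\mu$ we mean $\int e^{(\eta+z)t}\mu(dt)$. The transform of $\nu_n$ is $f_1^{(n)}$. For $n\geq 1$ the transforms of $\mu_n^\pm$ are
\begin{align}
\Phi_n^-(z)&=\ell^\top\Theta_\J(y^{(n)})\cdots\Theta_\J(y^{(1)})\one,\label{eq:minus}\\
\Phi_n^+(z)&=\sum_{j=1}^NG_j(f^{(n)},z)\,\big(\Theta(y^{(n)})\cdots\Theta(y^{(2)})\,\vartheta(y^{(1)})\big)_j.\label{eq:plus}
\end{align}
Here $\vartheta(y)$ is $\Theta(y)\one$ with $P^-\one$ replaced by $\one-P^+\one$, because the customer may depart in the last cycle. Further,
\[
G_j(f,z)=\E\Big[e^{(\eta+z)\tau_0}\prod_if_i^{X_i};\ \text{the tagged customer is in $Q_j$ at $\tau_0$}\Big],
\]
where $X$ counts the other customers at $\tau_0$.

\begin{lemma}\label{lem:sandwich}
The expectation $\E[e^{(\eta+z)\tau_0}\prod_if_i^{X_i}]$ is finite for some $z>0$ and some $f>\bt(s_*)$. Moreover,
\begin{equation}\label{eq:sandwich}
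\Prob(T>t,\,K=n)\le\mu_n^+(t,\infty),\qquad
\Prob(T>t)\ge c\sum_n(\mu_n^-*\nu_n)(t,\infty).
\end{equation}
\end{lemma}

\begin{proof}
Choose $s>s_*$ to which Lemma \ref{lem:U} applies. By \eqref{eq:fix} and continuity, for $(f,z)$ near $(\bt(s_*),0)$ all exponents in \eqref{eq:rec} are at most $s$ and all weights are at most $\bt(s)$. Condition on the state found on arrival, which is stationary by PASTA. This bounds the expectation by $\E[e^{sU}]\prod_i\beta_i(s)$, where the product covers the services of the tagged customer.

The first inequality in \eqref{eq:sandwich} follows from $T\le\tau_K$. For the second, count the $n$ with $K>n$ and $\tau_n>t$. If there is such an $n$, then $T>t$, and the number of later ones has bounded conditional mean. Hence $\sum_n\Prob(K>n,\tau_n>t)\le C\,\Prob(T>t)$.

Each $j\in\J$ can be reached by a route whose last move is under $P^-$. With positive probability the tagged customer arrives during a visit to $Q_1$ and takes this route, while someone enters $Q_1$ during each visit to $Q_1$. So for some $n_j$ there is positive probability that, at $\tau_{n_j}$, the tagged customer is in $Q_j$ and another customer is in $Q_1$. Discarding all other families only shortens the later cycles. Thus $\Prob(K>n_j+n,\ \tau_{n_j+n}>t)\ge c\,(\mu_n^j*\nu_n)(t,\infty)$.
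\end{proof}

\section{The heavy-traffic phase}\label{sec:ht}

In this section $\rho\ge\rho_c$ and $z$ is complex. We put
\[
a=\frac{\sigma^2}{2\delta^2},\qquad \zeta^2=az .
\]
We first reduce the iteration to one dimension.

\begin{lemma}\label{lem:normal}
There are a real number $q$ and a function $\xi(f,z)$, holomorphic near $(\bt(s_*),0)$ and real for real arguments, with the following properties. Write $\xi_k=\xi(f^{(k)},z)$ and $m_k=|\xi_k|+|\zeta|$. For $z=0$, $\xi_k$ is eventually negative and tends to zero. Choose $\bar m$ small, then $k_0$ large, then $z_0$ small. If $|z|<z_0$, $k\ge k_0$ and $m_{k_0},\dots,m_k\le\bar m$, then the next iterate is defined and
\begin{align}
\xi_{k+1}&=\xi_k+(\xi_k^2+\zeta^2)(1+q\xi_k)+O(m_k^4),\label{eq:nf}\\
\log\frac{f^{(k)}}{\bt(s_*)}&=\frac{2\delta}{\sigma^2}\,\xi_k\tilde b^*+O(m_k^2),\qquad
y^{(k+1)}=\Big(s_*+\frac{2\delta}{\sigma^2}\,\xi_k\Big)\one+O(m_k^2).\label{eq:xy}
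\end{align}
The constant in \eqref{eq:nf} does not depend on $\bar m$ or $k_0$.
\end{lemma}

\begin{proof}
\emph{Linear part.} Put $x=\log(f/\bt(s_*))$, componentwise. By \eqref{eq:tilt}, one cycle maps $x$ to $x'=Mx+zd+O(|x|^2+|z|^2)$. Here, for a family that starts in $Q_i$ in the starred network, $M_{ij}$ is the mean number of members in $Q_j$ after one cycle, and $d_i$ is the mean service time received in that cycle.

At load one the mean work is conserved, so $M\tilde b^*=\tilde b^*$. The first column of $M$ is positive because $\lambda_1>0$. Hence $M$ is similar to a stochastic matrix with a positive column. Its eigenvalue $1$ is therefore simple, and the others lie inside the unit circle.

Start a cycle with mean queue lengths $u$, and ignore switch-over times. By induction on $i$, the visit to $Q_i$ finds on average $u_i+\sum_{j<i}(\lambda_i^*\rho_j^*+\gamma_j^*p_{j,i}^*)=\gamma_i^*$ customers and lasts $\rho_i^*$. The cycle then ends with mean queue lengths $u$ again. So $u^\top M=u^\top$ and $u^\top d=1$.

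\emph{Normal form.} To begin with, let $\xi=a\,u^\top x$ and write $x=(2\delta/\sigma^2)\xi\tilde b^*+x^\perp$, so that $u^\top x^\perp=0$. On this subspace choose a norm in which $M$ is a strict contraction. Give $\xi$ and $x^\perp$ weight one, and $z$ weight two. The coefficient of $z$ in $\xi'-\xi$ is $a$. Along the fixed points \eqref{eq:fix}, with $h=s-s_*$, we have
\[
\xi=\frac{\sigma^2}{2\delta}h+O(h^2),\qquad x^\perp=O(h^2),\qquad z=-\frac{\sigma^2}{2}h^2+O(h^3).
\]
Since $\xi'=\xi$ there, the coefficient of $\xi^2$ is $1$.

Let $H(\xi,x^\perp,z)$ be a homogeneous polynomial of weight $2$ or $3$ that vanishes for $x^\perp=0$. Replacing $\xi$ by $\xi+H$ adds $H(\xi,Mx^\perp,z)-H(\xi,x^\perp,z)$ to the terms of that weight in $\xi'-\xi$, and leaves lower weights unchanged. This linear operation on $H$ is invertible, because $M$ contracts $x^\perp$. So two such replacements remove all terms of weight $2$ and $3$ that contain $x^\perp$. What remains in weight $3$ is $q\xi^3+q'\xi z$, and adding a multiple of $z$ to $\xi$ makes $q'=qa$. This defines the final $\xi$. It satisfies \eqref{eq:nf} with error $O((m_k+\|x^\perp_k\|)^4)$, and $x_{k+1}^\perp=Mx_k^\perp+O((m_k+\|x_k^\perp\|)^2)$.

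\emph{The orbit for $z=0$.} By monotonicity $f^{(k)}$ increases and stays strictly below $\bt(s_*)$. Its limit is a fixed point of $F$. Since \eqref{eq:rec} updates each coordinate once, all exponents at a fixed point have a common value $s\le s_*$. Then $f=\bt(s)$ and $\varphi(s)=\eta$, so $s=s_*$. Thus the iterates $x_k$ are negative and tend to zero.

If $u_j=0$, then $F$ does not depend on $f_j$. It follows that $|x_{k+1}|\le C|u^\top x_k|$ and $u^\top x_{k+1}\sim u^\top x_k$. So there is a $C_0$ such that $\xi_k<0$ and $\|x_k^\perp\|<C_0m_k$ for all large $k$.

\emph{Small $z$.} The last inequality persists at $k=k_0$ for $|z|<z_0$. It then propagates as long as $m_k\le\bar m$, because $M$ contracts $x^\perp$ and $m_{k+1}=m_k+O(m_k^2)$. This proves \eqref{eq:nf}. The same two facts show that $\|x_k^\perp\|/m_k^2$ stays bounded, which is the first part of \eqref{eq:xy}. The second part follows because, by \eqref{eq:fix}, the derivative of $Y$ in the direction $x=\tilde b^*$ is $\one$.
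\end{proof}

For $z>0$ the orbit eventually leaves the neighbourhood of the fixed point. The next lemma controls when this can happen. For real $\epsilon$ and a constant $L$, define
\[
\Delta(\epsilon)=\{z:\ |z|<z_0,\ \Re z-|\Im z|<\epsilon\},\qquad \epsilon_n=\frac{\pi^2}{a(n+L)^2}.
\]
Put $D_k=\xi_k^2+\zeta^2$ and $n_1=\min(n,\lceil20/|\zeta|\rceil)$. Formulas at $\zeta=0$ are read as limits.

\begin{lemma}\label{lem:orbit}
The constants $\bar m,k_0,L,z_0$ can be chosen such that, for all large $n$ and $z\in\Delta(\epsilon_n)$, we have $m_k\le\bar m$ for $k_0\le k\le n$. Moreover, the following hold uniformly.
\begin{enumerate}
\item[(a)] $\sum_{k=k_0}^{n_1}m_k^2=O(1)$. For $k_0\le k\le n_1$ we have $\xi_k=-\zeta\cot(\zeta w_k)$, where
\begin{equation}\label{eq:w}
w_k=k+\tfrac{q-1}{2}\log|D_k|+O(1)=k+O(\log k).
\end{equation}
For $k_0\le k<n_1$,
\begin{equation}\label{eq:D}
\log(D_{k+1}/D_k)=2\xi_k+O(m_k^2).
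\end{equation}
\item[(b)] If $n_1<n$, then $m_k\le3|\zeta|$ and $\Re\xi_k\le-|\zeta|/5$ for $n_1\le k\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi(w)=-\zeta\cot(\zeta w)$, so that $\Xi'=\Xi^2+\zeta^2=\zeta^2/\sin^2(\zeta w)$. Let $d(w)$ be the distance from $w$ to the set of poles $\pi j/\zeta$, $j\in\mathbb Z$. For $|\zeta w|\le30$ we have, with absolute constants,
\begin{equation}\label{eq:dist}
|\Xi(w)|+|\zeta|\asymp|\Xi'(w)|^{1/2}\asymp1/d(w).
\end{equation}
We start from $w_{k_0}=\zeta^{-1}\arctan(-\zeta/\xi_{k_0})$. It is within $O(|z|)$ of a positive number, which is as large as we like if $k_0$ is large.

Suppose that $\xi_k=\Xi(w_k)$, $|\zeta w_k|\le25$ and $m_k\le\bar m$. Since $\Xi''=2\Xi\Xi'$, Taylor's formula gives
\[
\Xi(w_k+h)=\xi_k+D_k\big(h+\xi_kh^2+O(m_k^2)\big),\qquad|h|\le2.
\]
Compare this with \eqref{eq:nf}, using $|D_k|\asymp m_k^2$. By Rouch\'e's theorem there is a unique $w_{k+1}$ within distance $2$ of $w_k$ such that $\Xi(w_{k+1})=\xi_{k+1}$, and
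\begin{equation}\label{eq:step}
w_{k+1}-w_k=1+(q-1)\xi_k+O(m_k^2).
\end{equation}
Equation \eqref{eq:D} also follows from \eqref{eq:nf} and $|D_k|\asymp m_k^2$. Take $\bar m$ so small that the steps \eqref{eq:step} are within $1/10$ of $1$ and the points stay at distance at least $10$ from the poles. For small $z_0$ the construction then continues until $k=n_1$, or until $m_k$ first exceeds $\bar m$.

Up to that moment $\Re w_k$ grows by at least $9/10$ per step, and only boundedly many poles are involved. So \eqref{eq:dist} gives $\sum m_k^2=O(1)$. Along the polygon through the $w_k$, the argument of $w-\pi j/\zeta$ changes by less than $2\pi$ for each $j$, because the real part is increasing. Hence the net change of $\arg D_k$ is bounded. Summing \eqref{eq:step} and \eqref{eq:D} gives the first equality in \eqref{eq:w}. The second follows from $c/k^2\le|D_k|\le C$.

Suppose that $m_k>\bar m$ for a first time $k\le n_1$. Then $|D_k|\asymp1$, so $w_k=k+O(1)$. By \eqref{eq:dist}, $w_k$ is within $C/\bar m$ of a pole. This pole is not $0$ if $k_0$ is large. So $\pi j/\zeta=k+O(1)$ for some $j\ne0$, and $k$ is large because $z_0$ is small. For a suitable $L$ this gives
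\[
a(\Re z-|\Im z|)\ge\frac{\pi^2}{k^2}\Big(1-\frac Lk\Big)\ge\frac{\pi^2}{(k+L)^2}\ge a\epsilon_n ,
\]
contrary to $z\in\Delta(\epsilon_n)$. This proves (a).

If $n_1<n$, then $\epsilon_n<|z|/40$, and so $|\arg z|>\pi/5$. Choose the sign of $\zeta$ such that $\Im\zeta\ge0.3|\zeta|$. By \eqref{eq:w}, $\Im(\zeta w_{n_1})\ge5$ for small $z_0$. Therefore $\xi_{n_1}$ lies in the disc $|\xi-\iu\zeta|\le|\zeta|/10$. In this disc $\Re(\xi+\iu\zeta)\le-|\zeta|/2$, and \eqref{eq:nf} reads
\[
\xi_{k+1}-\iu\zeta=(\xi_k-\iu\zeta)\big(1+\xi_k+\iu\zeta+O(|\zeta|^2)\big)+O(|\zeta|^4).
\]
So the orbit stays in the disc, which proves (b).
\end{proof}

We now turn the orbit into estimates of the transforms.

\begin{lemma}\label{lem:Phi}
For large $n$, $f_1^{(n)}$ and $\Phi_n^\pm$ extend holomorphically to $\Delta(\epsilon_n)$, and the following hold.
\begin{enumerate}
\item[(a)] $|f_1^{(n)}|\le C$ and $|\Phi_n^\pm|\le Ce^{-\kappa n}$ on $\Delta(\epsilon_n)$.
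\item[(b)] $|\Phi_n^\pm(z)|\le Ce^{-\kappa n}n^{-\alpha}e^{-cn\sqrt{|z|}}$ on $\Delta(\epsilon_n/4)$.
\item[(c)] Let $z=\epsilon_n-h/n^3$ with $h>0$ fixed. For $n\ge n(h)$, with constants independent of $h$,
\[\xi_n\asymp(1+h)^{-1},\qquad \Phi_n^-(z)\asymp e^{-\kappa n}(1+h)^{-\alpha}.\]
\item[(d)] $\Phi_n^-(0)\asymp e^{-\kappa n}n^{-\alpha}$, and $\Phi_n^-(-h/n^2)/\Phi_n^-(0)\to(\sqrt{ah}/\sinh\sqrt{ah})^\alpha$ for $0<ah<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
From $k_0$ onwards the orbit stays in a neighbourhood of $\bt(s_*)$ that is small with $\bar m$. There $F$ and, by Lemma \ref{lem:sandwich}, the $G_j$ are holomorphic and bounded. The first $k_0$ iterates are holomorphic and bounded for $|z|<z_0$. This gives the extensions and the bound on $f_1^{(n)}$.

By (A2) and the Perron--Frobenius theorem, for real $y$ near $s_*\one$ the eigenvalues of $\Theta(y)$ of maximal modulus are simple, and equal $\theta(y)$ times fixed roots of unity. Splitting them off gives a smooth invertible $S(y)$ such that $S(y)\Theta(y)S(y)^{-1}$ has Euclidean norm $\theta(y)$. By \eqref{eq:xy},
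\[
|y^{(k+2)}-y^{(k+1)}|=O(m_k^2),\qquad \log\theta(\Re y^{(k+1)})=-\kappa+\alpha\Re\xi_k+O(m_k^2).
\]
Since $|\Theta(y)|\le\Theta(\Re y)$ entrywise, inserting the matrices $S$ in \eqref{eq:minus} and \eqref{eq:plus} gives
\[
|\Phi_n^\pm(z)|\le C\exp\Big(-\kappa n+\sum_{k=k_0}^{n-1}(\alpha\Re\xi_k+Cm_k^2)\Big)
\le Ce^{-\kappa n}|D_{n_1}|^{\alpha/2}e^{-\alpha(n-n_1)|\zeta|/10}.
\]
The last step uses Lemma \ref{lem:orbit} and a small $z_0$. This proves (a). It also proves (b) when $n_1<n$, since then $|D_{n_1}|\le C|\zeta|^2$ and $n_1|\zeta|\le21$. If $n_1=n$ and $z\in\Delta(\epsilon_n/4)$, then $n\zeta$ is bounded and stays away from $\pi\mathbb Z\setminus\{0\}$. So $|D_n|\le C/n^2$ by \eqref{eq:w}, and (b) follows again.

Now let $z$ be real and $n_1=n$. The normalised left Perron vector of $\Theta_\J(y)$ is positive and smooth in $y$. Comparing these vectors componentwise for successive factors of \eqref{eq:minus}, and using \eqref{eq:D}, we get for $k_0\le k\le n$
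\begin{equation}\label{eq:real}
\Phi_n^-(z)=\Phi_k^-(z)\,e^{-\kappa(n-k)}\Big|\frac{D_n}{D_k}\Big|^{\alpha/2}\exp\Big(O\Big(m_k+\sum_{l=k}^{n-1}m_l^2\Big)\Big).
\end{equation}

In (c) take $\zeta>0$. Then $\pi/\zeta=n+L+ah/(2\pi^2)+o(1)$. The $w_k$ are real and cannot cross a pole, so $d=\pi/\zeta-w_n\ge10$. Also $d=O(\log n)$ for $n\geq n(h)$, whence $\xi_n\sim1/d$ and $D_n\sim1/d^2$. Now \eqref{eq:w} reads
\[
d=ah/(2\pi^2)+(q-1)\log d+O(1).
\]
So $d\asymp1+h$, and \eqref{eq:real} with $k=k_0$ gives (c).

For $z=-h/n^2$ with $0\le ah<1$, we have $m_l=O(1/l)$ and $n^2D_n\to ah/\sinh^2\sqrt{ah}$. The last factor of \eqref{eq:real} is $e^{O(1/k)}$. Taking $k=k_0$ gives the first part of (d). For the second, divide \eqref{eq:real} by its value at $z=0$, let $n\to\infty$, and then let $k\to\infty$.
\end{proof}

The next lemma inverts such estimates. It needs no smoothness or non-lattice assumption on the measures. We take $z_0<\eta$.

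\begin{lemma}\label{lem:inv}
Call a measure on $[0,\infty)$ $\epsilon$-admissible if its transform is finite for $z<\epsilon$ and has a holomorphic extension to $\Delta(\epsilon)$ that is bounded by $1$. Let $|\epsilon|\le z_0/8$.
\begin{enumerate}
\item[(a)] If $\mu$ is $\epsilon$-admissible, then $\mu(t,\infty)\le Ct^{-1}e^{-(\eta+\epsilon)t}$ for $t\ge8/z_0$, where $C$ depends only on $z_0$ and $\eta$.
\item[(b)] Let $\mu_n$ be $\epsilon_n'$-admissible with transform $\Phi_n$, where $\epsilon_n'\to0$. Let $\Lambda_n\to\infty$, and suppose that $\Phi_n(\epsilon_n'-h/\Lambda_n)$ converges for $h$ in an interval of $(0,\infty)$. Then the limit is the Laplace transform of a finite measure on $[0,\infty)$, which has a real-analytic density $g$ on $(0,\infty)$. If $t_n/\Lambda_n\to v\in(0,\infty)$, then
\[
\liminf_n\ \Lambda_ne^{(\eta+\epsilon_n')t_n}\mu_n(t_n,\infty)\ge c\,g(v).
\]
\end{enumerate}
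\end{lemma}

\begin{proof}
Let $W$ be a real even Schwartz function whose Fourier transform $\widehat W$ is supported in $[-z_0/4,z_0/4]$. Let $\mu$ be $\epsilon$-admissible with transform $\Phi$. For $\Lambda\ge8/z_0$ put $\tilde\mu(dx)=e^{(\eta+\epsilon-1/\Lambda)x}\mu(dx)$. Fourier inversion and two integrations by parts give
\begin{equation}\label{eq:four}
\int W(x-t)\,\tilde\mu(dx)=-\frac1{2\pi t^2}\int\frac{d^2}{d\omega^2}\Big[\widehat W(\omega)\,\Phi\big(\epsilon-\tfrac1\Lambda+\iu\omega\big)\Big]e^{-\iu\omega t}\,d\omega .
\end{equation}
On this segment Cauchy's estimate bounds the $j$th derivative of $\Phi$ by $C(1/\Lambda+|\omega|)^{-j}$, for $j\le2$. So \eqref{eq:four} is $O(\Lambda/t^2)$, and the terms in which $\widehat W$ is differentiated are $O(t^{-2}\log(2+\Lambda))$.

Choose such a function $W_0\ge0$ with $W_0\ge1$ on $[-1,1]$, and take $\Lambda=t$. Then $\tilde\mu[x,x+1]\le C/t$ for all $x\ge t$. Removing the tilt and summing over unit intervals gives (a).

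In (b), Vitali's theorem gives locally uniform convergence on $|\arg h|<3\pi/4$ to a bounded function $\mathcal L$. By the continuity theorem, $\mathcal L$ is the Laplace transform of a finite measure. Since $\mathcal L''(h)=O(|h|^{-2})$ for $|\arg h|\le2\pi/3$, this measure has on $(0,\infty)$ the density
\[
g(v)=\frac1{2\pi\iu v^2}\int_{1-\iu\infty}^{1+\iu\infty}\mathcal L''(h)e^{hv}\,dh .
\]
Bending the line to the rays $\arg(h-1)=\pm2\pi/3$ shows that $g$ is analytic. Substitute $h=1-\iu\Lambda_n\omega$ in \eqref{eq:four}. Dominated convergence gives
\[
\Lambda_n\int W(x-t_n)\,\tilde\mu_n(dx)\to e^{-v}g(v)\int W(x)\,dx.
\]
Take $W(x)=(H^2-x^2)W_0(x)$, with $H$ so large that $\int W>0$. This function is bounded, and nonpositive outside $[-H,H]$. Applying the limit at $t_n+H+1$ proves the claim.
\end{proof}

If the limit in (b) is not constant, then $g$ is not identically zero. Being analytic, it is then positive outside a discrete set.

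\begin{proof}[Proof of Theorem \ref{thm}(ii) and (iii)]
For each fixed $n$, the transform of $\mu_n^+$ is finite at some $z>0$, by Lemma \ref{lem:sandwich} and continuity. So bounded values of $n$ can be ignored in the upper bounds.

\emph{Case (ii).} Here $\kappa=0$. Combine Lemma \ref{lem:Phi}(b) with Lemma \ref{lem:inv}(a). For $n\le\sqrt t$ take $\epsilon=\epsilon_n/4$. For $n>\sqrt t$ take $\epsilon=-1/t$, and note that $|z|\ge1/(2t)$ on $\Delta(-1/t)$. This gives
\[
\mu_n^+(t,\infty)\le Ct^{-1}e^{-\eta t}n^{-\alpha}\exp\big(-c\max(t/n^2,\ n/\sqrt t)\big).
\]
The sum over $n$ is $O(t^{-(1+\alpha)/2}e^{-\eta t})$. The terms with $n/\sqrt t\notin[1/H,H]$ contribute an arbitrarily small multiple of this when $H$ is large.

For the lower bound, apply Lemma \ref{lem:inv}(b) to a constant multiple of $\mu_n^-/\Phi_n^-(0)$, with $\epsilon_n'=0$ and $\Lambda_n=n^2$. By Lemma \ref{lem:Phi}(d) the limit exists and is not constant. So there is an interval $I\subset(0,\infty)$ such that $\mu_n^-(t,\infty)\ge cn^{-\alpha-2}e^{-\eta t}$ for large $n$ and $t/n^2\in I$. The number of such $n$ is of order $\sqrt t$. Both assertions now follow from \eqref{eq:sandwich}.

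\emph{Case (iii).} Here $s_*<s_0$, so $\kappa>0$. Lemmas \ref{lem:Phi}(a) and \ref{lem:inv}(a) give
\begin{equation}\label{eq:up}
\mu_n^+(t,\infty)\le Ct^{-1}e^{-\eta t}e^{-\kappa n-\epsilon_nt}.
\end{equation}
The convex function $x\mapsto\kappa x+\pi^2t/(ax^2)$ has its minimum $\chi t^{1/3}$ at $n_*=2\chi t^{1/3}/(3\kappa)$, where its second derivative is of order $t^{-1/3}$. So the sum of \eqref{eq:up} over $n$ is $O(t^{-5/6}e^{-\eta t-\chi t^{1/3}})$, and the terms with $n/n_*$ bounded away from $1$ are of smaller order.

By \eqref{eq:sandwich}, it remains to prove the reverse of \eqref{eq:up} for $\mu_n^-*\nu_n$, uniformly in $|n-n_*|\le t^{1/6}$. Suppose that it fails. Then there is a sequence along which $t/n^3\to v=a\kappa/(2\pi^2)$ and
\begin{equation}\label{eq:contra}
n^3e^{\kappa n+(\eta+\epsilon_n)t}(\mu_n^-*\nu_n)(t,\infty)\to0.
\end{equation}
Take $\epsilon_n'=\epsilon_n$ and $\Lambda_n=n^3$. By Lemma \ref{lem:Phi}(a) and Montel's theorem, Lemma \ref{lem:inv}(b) applies along a subsequence to constant multiples of $e^{\kappa n}\mu_n^-$ and of $\nu_n$, and to their convolution. Call the three densities $g_1$, $g_2$ and $g$.

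The first limit is not constant, by Lemma \ref{lem:Phi}(c). Nor is the second, because that lemma and \eqref{eq:xy} give $\log(f_1^{(n)}/\bt_1(s_*))\asymp1/h$ for large $h$. So $g_1$ and $g_2$ are positive almost everywhere. Then $g_1*g_2$ is positive on $(0,\infty)$, and it is lower semicontinuous by Fatou's lemma. The continuous function $g$ dominates it almost everywhere, so $g(v)>0$. By Lemma \ref{lem:inv}(b) this contradicts \eqref{eq:contra}.
\end{proof}

\section{The light-traffic phase}\label{sec:lt}

Now $\rho<\rho_c$, so that $s_*=s_0$ and $\varphi'(s_0)=1-\rho/\rho_c>0$. The tilted network is stable, and renewal theory suffices.

\begin{proof}[Proof of Theorem \ref{thm}(i)]
Fix $j\in\J$.

\emph{Upper bound.} Let $Z$ be the sum of the switch-over times and the tagged customer's service times in cycles $1,\dots,K$. Cut these cycles at the first and last cycle start at which the customer is in $Q_j$, if there is one. Deleting row and column $j$ brings the spectral radius of $\Theta(s_0)$ below one, by (A2). So the initial and final pieces of $Z$ have finite moment generating functions at $s_0$. The middle piece is the lifetime of a terminating renewal process. Its defective step law has transform $1$ at $s_0$, because $\Theta_\J(s_0)$ is irreducible with spectral radius one. By Lundberg's inequality and the independence of the pieces, $\Prob(Z\geq x)\le Ce^{-s_0x}$ for all real $x$, whichever queue the customer occupies at $\tau_0$.

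Let $B'$ be a sum of one service time for each queue, which includes the services of the tagged customer before $\tau_0$. Take $U$ just before the arrival. If $T>t$, the server serves or switches throughout $[0,t]$, so $t\le U+B'+Z+A(t)$. Given the customer's queue at $\tau_0$, $Z$ is independent of the other terms. By \eqref{eq:A} and Lemma \ref{lem:U},
\[
\Prob(T>t)\le C\,\E[e^{s_0(U+B'+A(t)-t)}]\le Ce^{-\eta t}.
\]

\emph{Lower bound.} Start a cycle with the tagged customer alone in $Q_j$. The cycle starts at which this state occurs form a terminating renewal process. Its renewal measure satisfies $\mathcal U\le\sum_n\mu_n^j$. For $s_0/2\le s<s_0$,
\[
\int e^{\varphi(s)t}\,\mathcal U(dt)=\sum_{n\ge0}\big(\Theta(y^{(n)})\cdots\Theta(y^{(1)})\big)_{jj},
\]
where the iteration now has $z=\varphi(s)-\eta$ and starts from $f^{(0)}=0$.

By \eqref{eq:tilt}, $f_i^{(n)}/\bt_i(s)$ is the probability that a family starting in $Q_i$ in the tilted network has left after $n$ cycles. That network has load at most $\rho/\rho_c<1$, and each customer present at the start of a cycle is served during it. So the mean work of the family shrinks by a fixed factor per cycle. Hence $f^{(n)}\to\bt(s)$ and $y^{(n)}\to s\one$ geometrically, uniformly in $s$. Comparing the matrices entrywise gives
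\[
\int e^{\varphi(s)t}\,\mathcal U(dt)\asymp\sum_n(\Theta(s)^n)_{jj}\asymp\frac1{s_0-s}\asymp\frac1{\eta-\varphi(s)},\qquad s\uparrow s_0.
\]
It follows that $e^{\eta t}\mathcal U(dt)$ is the renewal measure of a proper distribution with finite positive mean. By Blackwell's theorem, arithmetic or not, its mass on $(t,t+H]$ is bounded below for some fixed $H$ and all large $t$. So $\mathcal U(t,\infty)\ge ce^{-\eta t}$, and \eqref{eq:sandwich} gives the lower bound.

\emph{Number of cycles.} Return to $f^{(0)}=\one$, and let $z=\varphi(s)-\eta$ with $s$ near $s_0$. By monotonicity and \eqref{eq:fix}, $f^{(n)}\le\bt(s)$ and $y^{(n)}\le s\one$. So \eqref{eq:plus}, (A2) and Markov's inequality give $\mu_n^+(t,\infty)\le C\theta(s)^ne^{-\varphi(s)t}$. Put $v=\varphi'(s_0)/\theta'(s_0)$ and fix $\varepsilon>0$. Sum over $n\ge(v+\varepsilon)t$ with $s$ slightly below $s_0$, and over $n\le(v-\varepsilon)t$ with $s$ slightly above $s_0$. Both sums are $o(e^{-\eta t})$.
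\end{proof}

\section{Numerical example}\label{sec:ex}

We add rework to the network of Katayama \cite{katayama}, with the parameters used in \cite{bmw11}. Customers enter $Q_1$ or $Q_2$, with $\lambda_1=\lambda_2/10$, and then move to $Q_3$. All times are deterministic, with $b_1=b_2=1$, $b_3=5$ and $r=4$. A service at $Q_3$ has to be repeated with probability $p_{3,3}=0.1$. Then
\[
\theta(s)=0.1\,e^{9s},\qquad s_0=\frac{\log10}{9},\qquad \bt_1(s)=\bt_2(s)=\frac{0.9\,e^{6s}}{1-0.1\,e^{5s}}.
\]
This gives $\rho_c\approx0.114$, and $\alpha\approx2.37$ at that load. Table \ref{tab} evaluates the constants of Theorem \ref{thm} at other loads.

\begin{table}[h]
\[
\begin{array}{|l|cc|cccc|}
\hline
\rho & 0.01 & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
\eta & 0.247 & 0.172 & 0.0674 & 0.0266 & 0.0079 & 0.00076\\
\chi & - & - & 2.65 & 3.64 & 4.26 & 4.71\\
\hline
\end{array}
\]
\caption{Tail constants for the network with rework.}\label{tab}
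\end{table}

For its longest sojourns, this network is thus in heavy traffic already at a load of $12\%$. The cube-root term is also far from negligible: at $\rho=0.5$, $\chi t^{1/3}$ exceeds $\eta t$ up to $t\approx1600$.

\end{document}
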